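# On the topology of DAG models with hidden variables: when is a naive Bayes model a manifold?

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a discrete naive Bayes model with $k\ge2$ classes and $n\ge 2+\log_2k$ features, each with at least two values, is not a topological manifold, with or without boundary. In particular, it is not a curved exponential family. Geiger, Heckerman, King and Meek proved non-smoothness for $n\ge 2k$ binary features. For binary features the new bound is within one feature of the best possible, and it is exact when $k$ is a power of two. When one feature has more values than every other, we obtain a complete answer: the model is a curved exponential family if and only if it has one class or contains all positive distributions. The negative result extends to discrete DAG models in which a hidden variable has enough observed leaf children with no other hidden parent.

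## 1 Introduction

A DAG model with hidden variables is the set of distributions that a Bayesian network induces on its observed variables. The basic example is the naive Bayes, or latent class, model, in which $n$ observed features are independent given a hidden variable with $k$ values. The shape of such a set determines which asymptotic tools apply to it. Schwarz (1978) derived the Bayesian Information Criterion (BIC) for linear exponential families. Haughton (1988) extended the derivation to curved exponential families (CEFs), whose distributions form a smooth manifold.

Geiger, Heckerman, King and Meek (1999, 2001) showed that hidden variables can take a model outside this class. They proved that a naive Bayes model with $k\ge2$ classes is not a smooth manifold if it has $n\ge2k$ binary features, or $n\ge2(k'-1)k$ features with at most $k'$ values each. For two classes and binary features they also described the points at which the model is not a topological manifold.

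Here we replace both conditions by $n\ge2+\log_2k$, and we obtain the topological conclusion for every $k\ge2$. For binary features this extends the range from $k\le n/2$ to $k\le2^{n-2}$. Little room remains, because $2^{n-1}$ classes yield every positive distribution (Montúfar, 2013).

We also show that, apart from the one-class model, a naive Bayes model is a CEF exactly when its number of classes reaches a threshold. If one feature has more values than every other, this threshold is the number of joint values of the remaining features. If the largest features are tied, we determine it within a factor of two. If zero conditional probabilities are allowed and only the observed distribution must be positive, we determine it in all cases.

The closest earlier work comes from algebraic geometry. For two classes, Allman et al. (2015) describe the model by equations and inequalities, and Michałek, Oeding and Zwiernik (2015) find the singular locus of its Zariski closure. Seigal and Montúfar (2018) describe the model with three classes and three binary features. For general $k$, the Zariski closure is a secant variety, and it is classical that a secant variety which is not linear is singular along the preceding one (see Ådlandsvik, 1987). The tangent space argument behind this fact adapts to show that a naive Bayes model with $k\ge2$ and less than full dimension is not smooth. However, counting tangent vectors says nothing about topological manifolds. It also gives nothing once the model has full dimension, which for binary features happens as soon as $k\ge2^n/(n+1)$ (Catalisano, Geramita and Gimigliano, 2011).

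Our proof uses a symmetry in place of tangent vectors. Exchanging two values of one feature is an involution of the model. On a manifold, the fixed set of an involution has a constant codimension along each of its components. We exhibit two fixed points in one component, at which this codimension would be at most $k$ and at least $k+1$, respectively. The dimension of the model never needs to be computed.

## 2 Background

This section states the topological criterion that we use and fixes our terminology for models.

### 2.1 Manifolds and involutions

A subset of $\mathbb R^N$ is a $d$-dimensional *topological manifold* if it is locally homeomorphic to $\mathbb R^d$. It is a *manifold with boundary* if a closed half-space is also allowed as a local model. Manifolds have no boundary unless we say so. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

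An *involution* is a map $\sigma$ whose square is the identity. We write $M^\sigma$ for the set of its fixed points in $M$, and $S^k$ for the unit sphere in $\mathbb R^{k+1}$.

**Lemma 1** *Let $\sigma$ be a linear isometric involution of $\mathbb R^N$, and let $M$ be a bounded semialgebraic set with $\sigma M=M$. Let $p_0,p_1$ lie in one connected component of $M^\sigma$, and let $k\ge1$. Assume the following.*

*(a) There are a neighborhood $O$ of $p_0$ and a linear map $\varphi:\mathbb R^N\to\mathbb R^k$ such that $\varphi\sigma=-\varphi$ and $\varphi$ has no zero on $(M\cap O)\setminus M^\sigma$.*

*(b) For every neighborhood $O'$ of $p_1$ there is a continuous map $\psi:S^k\to(M\cap O')\setminus M^\sigma$ such that $\psi(-s)=\sigma\psi(s)$.*

*Then $M$ is not a topological manifold, with or without boundary.*

The lemma combines a theorem of P. A. Smith with a standard argument of Borsuk–Ulam type. It is proved in the Appendix.

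### 2.2 Exponential families and images

Let $\Delta$ be the set of positive distributions on a sample space with $N$ cells. The natural parameters, which are logarithms of ratios of cell probabilities, give a diffeomorphism from $\Delta$ to $\mathbb R^{N-1}$. Thus a subset of $\Delta$ is a CEF exactly when it is a smooth submanifold of $\Delta$.

All our variables have finitely many values. The *network parameters* of a DAG model are the entries of its conditional probability tables, and a polynomial mapping sends them to the distribution of the observed variables. We distinguish three *versions* of the model.

- The *image* $M$ is obtained from positive network parameters. This is the convention of Geiger et al. (1999), and it is our default.
- The closure $\overline M$ is obtained from nonnegative network parameters, which form a compact set.
- The set $M^+=\overline M\cap\Delta$ consists of the positive distributions in the closure.

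We have $M\subseteq M^+\subseteq\overline M$. All three sets are semialgebraic by the Tarski–Seidenberg theorem.

## 3 Models with enough features are not topological manifolds

We treat naive Bayes models with binary features first, then arbitrary features, and then larger networks.

Let $H$ have values $1,\dots,k$. Let $F_1,\dots,F_n$ be the features, where $n\ge2$ and $F_i$ has values $0,\dots,k_i-1$. We order them so that $k_1\ge\dots\ge k_n\ge2$. Let $Y$ be the set of joint values of $F_2,\dots,F_n$, and put

$$L=|Y|=k_2\cdots k_n,\qquad K=\begin{cases}L-1&\text{if }k_1>k_2,\\ L-L/k_2&\text{if }k_1=k_2.\end{cases}\tag{1}$$

In every case $2^{n-2}\le L/2\le K\le L-1$.

The naive Bayes model consists of the distributions

$$p(f,y)=\sum_{c=1}^k t_c\,a_c(f)\,b_c(y),\tag{2}$$

where $t$ is the distribution of $H$, $a_c$ is the distribution of $F_1$ in class $c$, and $b_c$ is a product distribution on $Y$. We denote its three versions by $M_k$, $M_k^+$ and $\overline M_k$.

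We write $e_x$ for the point mass at $x$. The support of a product distribution is a *box*, that is, a Cartesian product of sets of values. A box with more than one point contains two points that differ in exactly one coordinate. Montúfar (2013) used this observation to bound the number of classes needed to represent a distribution; see also Sumi, Miyazaki and Sakata (2018). We use it to control all the parameter values that give one distribution.

Let $\sigma$ exchange the values $0$ and $k_1-1$ of $F_1$. It permutes the cells and preserves each version of the model. Put $\delta_c=a_c(0)-a_c(k_1-1)$, and define a linear map $D$ by $Dp(y)=p(0,y)-p(k_1-1,y)$. Then $D\sigma=-D$, and $\sigma p=p$ exactly when $Dp=0$. For $p$ as in Eq. 2,

$$Dp=\sum_{c=1}^k\delta_c\,t_c\,b_c.\tag{3}$$

Call network parameters *symmetric* if every $\delta_c$ is zero. The positive symmetric network parameters form a convex set. Their image $\Sigma$ is therefore a connected subset of $M_k^\sigma$.

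**Theorem 2** *If the $n$ features are binary and $2\le k\le2^{n-2}$, then none of $M_k$, $M_k^+$ and $\overline M_k$ is a topological manifold, with or without boundary.*

**Proof:** We find $p_0,p_1\in\Sigma$ that satisfy the conditions of Lemma 1. Condition (a) is verified in $\overline M_k$ and condition (b) in $M_k$, so both hold in all three versions.

*Step 1: the point $p_0$.* The set $Y=\{0,1\}^{n-1}$ has $2^{n-2}$ points with even coordinate sum. Let $A$ consist of $k$ of them, and put

$$p_*=\frac1k\sum_{y\in A}\frac{e_0+e_1}{2}\otimes e_y.$$

To any nonnegative network parameters associate the $k\times k$ matrix

$$\Gamma=\big(t_c\,b_c(y)\big)_{1\le c\le k,\ y\in A}.$$

Suppose that the parameters map to $p_*$. If $t_c>0$, the support of $b_c$ is a box contained in $A$, so it is a single point. The $k$ classes must cover all $k$ points of $A$. Hence $k\Gamma$ is a permutation matrix.

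The nonnegative parameters with $\det\Gamma=0$ form a compact set, and we have just seen that its image misses $p_*$. Let $O$ be the complement of this image, an open neighborhood of $p_*$. Define $\varphi(p)=(Dp(y))_{y\in A}$. By Eq. 3, $\varphi(p)=(\delta_1,\dots,\delta_k)\Gamma$. Consequently:

$$\text{nonnegative parameters that map to a point }p\in O\text{ with }\varphi(p)=0\text{ are symmetric.}\tag{4}$$

In particular, all zeros of $\varphi$ in $\overline M_k\cap O$ are fixed by $\sigma$. Since $p_*$ has symmetric parameters, it is a limit of points of $\Sigma$. Any $p_0\in\Sigma\cap O$ satisfies (a).

*Step 2: the point $p_1$.* This step uses only the inequalities $2\le k\le L-1$. As in Geiger et al. (1999), we move two equal classes in opposite directions.

Since $L\ge3$, the positive product distributions on $Y$ form a smooth manifold of dimension $\sum_{i\ge2}(k_i-1)\ge2$. Let $u$ be the uniform distribution on $Y$. Choose a smooth map $\beta$ from a neighborhood of $0\in\mathbb R^2$ into this manifold, with $\beta(0)=u$ and with linearly independent partial derivatives $\xi_1,\xi_2$ at $0$. The entries of each $\xi_j$ sum to zero, so $u,\xi_1,\xi_2$ are independent. Positive product distributions span $\mathbb R^Y$, and $L\ge k+1$. We can therefore choose positive product distributions $b_3,\dots,b_k$ such that

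$$u,\ \xi_1,\ \xi_2,\ b_3,\dots,b_k$$

are linearly independent.

For $s=(s_0,\dots,s_k)\in S^k$ and small $\epsilon>0$, set $t_c=1/k$ and

$$\begin{aligned}
b_1&=\beta(\epsilon s_1,\epsilon s_2),&\delta_1&=\epsilon+\epsilon^2s_0,\\
b_2&=\beta(-\epsilon s_1,-\epsilon s_2),&\delta_2&=-\epsilon+\epsilon^2s_0,\\
&&\delta_c&=\epsilon^2s_c\quad(3\le c\le k).
\end{aligned}$$

Let $a_c$ be the uniform distribution plus $\delta_c(e_0-e_{k_1-1})/2$. These parameters are positive, so they define a point $\psi_\epsilon(s)\in M_k$ that depends continuously on $s$. As $\epsilon\to0$, the map $\psi_\epsilon$ converges uniformly to a single point $p_1\in\Sigma$.

Replacing $s$ by $-s$ has the same effect as exchanging classes 1 and 2 and negating every $\delta_c$. Thus $\psi_\epsilon(-s)=\sigma\psi_\epsilon(s)$. Finally, Eq. 3 gives

$$k\,D\psi_\epsilon(s)=\epsilon^2\Big(2s_0u+2s_1\xi_1+2s_2\xi_2+\sum_{c=3}^ks_cb_c\Big)+O(\epsilon^3)$$

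uniformly in $s$. By linear independence, the expression in parentheses is bounded away from zero on $S^k$. For small $\epsilon$, no value of $\psi_\epsilon$ is therefore fixed by $\sigma$. This proves (b). □

For arbitrary features, the values of $F_1$ can be used to keep more classes apart.

**Theorem 3** *For arbitrary features and $2\le k\le K$, none of $M_k$, $M_k^+$ and $\overline M_k$ is a topological manifold, with or without boundary. In particular, this holds whenever $k\ge2$ and $n\ge2+\log_2k$.*

**Proof:** Step 2 above applies unchanged, since $K\le L-1$. In Step 1 we need a new set $A$ and a new point $p_*$.

For $y\in Y$, let $\chi(y)\in\{0,\dots,k_2-1\}$ be the sum of the coordinates of $y$ modulo $k_2$. Points that differ in exactly one coordinate have different values of $\chi$, because $k_i\le k_2$ for $i\ge2$. Each value of $\chi$ is taken $L/k_2$ times. The number of points with $\chi(y)\le k_1-2$ is thus $L$ if $k_1>k_2$, and $L-L/k_2$ if $k_1=k_2$. Let $A$ consist of $k$ such points, and put

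$$p_*=\frac1k\sum_{y\in A}\alpha_{\chi(y)}\otimes e_y,\qquad\text{where }\alpha_0=\frac{e_0+e_{k_1-1}}2\text{ and }\alpha_j=e_j\text{ for }1\le j\le k_1-2.$$

These parameters are symmetric, and the $\alpha_j$ have disjoint supports.

Take any nonnegative parameters that map to $p_*$, a class $c$ with $t_c>0$, and a value $f$ with $a_c(f)>0$. The support of $b_c$ is a box contained in $\{y\in A:\alpha_{\chi(y)}(f)>0\}$. The function $\chi$ is constant on this set, so the box is a single point. As before, $k\Gamma$ is a permutation matrix. The rest of Step 1, including statement (4), uses nothing else about $p_*$. □

The argument survives when the naive Bayes model is part of a larger network. In the next theorem $H$ may have parents and further children, and there may be any number of other hidden variables.

**Theorem 4** *In a discrete DAG model, let $H$ be a hidden variable with $k$ values. Let $F_1,\dots,F_n$, $n\ge2$, be observed children of $H$ with $k_1\ge\dots\ge k_n\ge2$ values. Assume that $H$ is the only hidden parent of each $F_i$, that no $F_i$ is an ancestor of another, and that $F_1$ has no children. If $2\le k\le K$, with $K$ as in Eq. 1, then no version of the model is a topological manifold, with or without boundary.*

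**Proof:** Let $W$ be the set of all observed parents of the $F_i$, and fix a joint value $w$ of $W$. In the subgraph formed by the $F_i$ and their ancestors, no $F_i$ has a child. Summing out the other variables therefore gives, for all nonnegative network parameters,

$$p(f_1,\dots,f_n,w)=\sum_{c=1}^kp(H=c,w)\prod_{i=1}^np(f_i\mid c,w).\tag{5}$$

Here $p(f_i\mid c,w)$ is the table entry selected by $c$ and $w$.

Call a cell of the observed sample space *active* if the observed parents of $F_1$ agree with $w$ in that cell. Let $\tilde\sigma$ exchange the values $0$ and $k_1-1$ of $F_1$ in the active cells and fix all other cells. Since $F_1$ has no children, $\tilde\sigma$ amounts to the same exchange in the table rows $p(f_1\mid c,w)$, $1\le c\le k$. Hence it preserves each version of the model.

Next we embed $M_k$ in the image $M$ of the network. Given naive Bayes parameters, let $H$ have distribution $t$ whatever the values of its parents. Let $F_2,\dots,F_n$ depend on $H$ alone, through the $b_c$. Let $F_1$ have distribution $a_c$ when its observed parents agree with $w$, and let it be uniform otherwise. Make all other tables uniform.

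Let $o$ range over the $m$ joint values of the remaining observed variables. If $p$ is given by Eq. 2, the resulting observed distribution is

$$\iota p(f,y,o)=\begin{cases}p(f,y)/m&\text{in active cells,}\\ \sum_{f'}p(f',y)/(k_1m)&\text{in other cells.}\end{cases}$$

The map $\iota$ is linear and injective, $\iota M_k\subseteq M$, and $\iota\sigma=\tilde\sigma\iota$. Take $p_0,p_1,O,\varphi$ and $\psi_\epsilon$ from the proof of Theorem 3. The points $\iota p_0$ and $\iota p_1$ lie in the connected set $\iota\Sigma$ of fixed points, and the maps $\iota\psi_\epsilon$ give condition (b) at $\iota p_1$.

For condition (a), let $\tilde\varphi(p)$ be the result of applying $\varphi$ to the array $p(f_1,\dots,f_n,w)$. This map is linear, and $\tilde\varphi\tilde\sigma=-\tilde\varphi$. Under $\iota p_0$, the conditional distribution of the $F_i$ given $w$ is $p_0$. Hence, for $p\in\overline M$ near $\iota p_0$, this conditional distribution exists and lies in $O$. By Eq. 5, it has naive Bayes parameters with $a_c(f_1)=p(f_1\mid c,w)$. If $\tilde\varphi(p)=0$, statement (4) shows that the exchange leaves each of these $k$ rows unchanged. Thus $\tilde\sigma p=p$, and Lemma 1 applies. □

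Theorem 4 has graphical hypotheses that are absent from the corresponding theorem of Geiger et al. (1999). On the other hand, its numerical condition involves only $H$ and the chosen children. For example, a binary hidden variable with three observed leaf children that have no other hidden parent suffices, whatever the rest of the network may be.

## 4 Computation of the threshold

We return to naive Bayes models and ask for which $k$ they are CEFs. The number of classes needed to represent all positive distributions is known.

**Lemma 5** (Montúfar, 2013, Theorem 13; Sumi et al., 2018, Lemma 3.2) *If $k\ge L$, then $M_k=\Delta$. If $k<L$, then $M_k^+\ne\Delta$.*

It is convenient to drop the normalization. A *product array* is an array $v_1\otimes\dots\otimes v_n$ with $v_i\in\mathbb R^{k_i}$. Let $C_k$ be the set of sums of $k$ positive product arrays. This is the set of positive multiples of points of $M_k$, so a point of $M_k$ is interior to $M_k$ in $\Delta$ exactly when it is interior to $C_k$. Splitting a class into two equal classes shows that $M_k\subseteq M_{k+1}$.

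The next lemma uses the covering method of Catalisano, Geramita and Gimigliano (2002).

**Lemma 6** *If $k>K$, then $M_k$ has nonempty interior in $\Delta$.*

**Proof:** If $K=L-1$, use Lemma 5. Otherwise $k_1=k_2$ and $n\ge3$. Let $G$ be the set of cells $(j,j,x_3,\dots,x_n)$ such that either $x_3=0$ and $j\ne0$, or $x_3\ne0$ and $j\ne1$. Then $|G|=K$.

Every cell $(i,j,x_3,\dots,x_n)$ differs from some cell of $G$ in at most one coordinate. If $i\ne j$, at least one of $(i,i,x_3,\dots,x_n)$ and $(j,j,x_3,\dots,x_n)$ is in $G$. If $i=j$ and the cell is not in $G$, a change of $x_3$ puts it in $G$.

Consider the polynomial mapping from the factors of $K$ product arrays to their sum. At the arrays $e_x$, $x\in G$, the range of its Jacobian contains $e_{x'}$ whenever $x'$ differs from a cell of $G$ in at most one coordinate. The Jacobian is therefore surjective there. One of its maximal minors is a nonzero polynomial, and so is nonzero at some point with positive factors. Hence $C_K$ has nonempty interior, and so does $C_k$. □

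**Theorem 7** *There is an integer $\kappa=\kappa(k_1,\dots,k_n)$ with $K<\kappa\le L$ such that, for $k\ge2$, the following are equivalent:*

1. *$M_k$ is a CEF;*
2. *$M_k$ is a topological manifold;*
3. *$M_k$ is open in $\Delta$;*
4. *$k\ge\kappa$.*

*If $k_1>k_2$ or $n=2$, then $\kappa=L$. In these cases $M_k$ is a CEF if and only if $k=1$ or $M_k=\Delta$.*

**Proof:** The set $M_{k+1}$ is the union of the sets $(1-\tau)M_k+\tau p$ over $0<\tau<1$ and $p\in M_1$. It is therefore open whenever $M_k$ is. Let $\kappa$ be the least $k$ for which $M_k$ is open. Then statements 3 and 4 are equivalent, and $\kappa\le L$ by Lemma 5. The independence model $M_1$ is a CEF of dimension $\sum_i(k_i-1)<\dim\Delta$, so $\kappa\ge2$. Theorem 3 now gives $\kappa>K$.

Statement 3 implies 1, and 1 implies 2. If 2 holds, then $k>K$ by Theorem 3. By Lemma 6, the manifold $M_k$ has the dimension of $\Delta$, so it is open by invariance of domain. Finally, $K=L-1$ when $k_1>k_2$ or $n=2$, and the last assertion follows from Lemma 5. □

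When zero network parameters are allowed, ties between features make no difference.

**Theorem 8** *For arbitrary features, $M_k^+$ is a CEF if $k=1$ or $k\ge L$. For all other $k$ it is not a topological manifold.*

**Proof:** We have $M_1^+=M_1$, and $M_k^+=\Delta$ for $k\ge L$. Suppose that $k\ge2$ and that $M_k^+$ is a topological manifold. As in the preceding proof, Theorem 3, Lemma 6 and invariance of domain show that it is open in $\Delta$. It is also closed in the connected set $\Delta$, so it equals $\Delta$. Lemma 5 gives $k\ge L$. □

For positive network parameters and tied features, the lower bound in Theorem 7 is not always attained.

**Theorem 9** *(i) If $n=3$, $k_1=k_2$ and $k_3=2$, then $\kappa=L$.*

*(ii) For $n\ge5$ binary features, $9\cdot2^{n-5}<\kappa\le2^{n-1}$.*

For three binary features, part (i) also follows from the description of Seigal and Montúfar (2018). Its proof below uses the familiar orthogonality count for pairwise independent variables (Lancaster, 1965).

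**Proof of (i):** Put $q=k_1$, so that $L=2q$. For small $\epsilon\ne0$, the distribution

$$p_\epsilon(f_1,f_2,f_3)=\frac1{2q^2}+\epsilon\,(-1)^{f_3}\Big(\mathbf 1_{f_1=f_2}-\frac1q\Big)$$

has uniform two-way marginals. Suppose that $p_\epsilon\in M_k$. Give $\mathbb R^k$ the inner product with weights $t_c$. Let $E_i$ be the span of the vectors $g_{i,f}$ defined by $g_{i,f}(c)=p(F_i=f\mid c)-1/k_i$. The uniform marginals show that $E_1,E_2,E_3$ are orthogonal to the constant vector and to one another. Expanding Eq. 2 then gives

$$\sum_ct_c\,g_{1,f_1}(c)\,g_{2,f_2}(c)\,g_{3,0}(c)=\epsilon\Big(\mathbf 1_{f_1=f_2}-\frac1q\Big).$$

The matrix on the right has rank $q-1$. Hence $E_1$ and $E_2$ have dimension at least $q-1$, and $E_3\ne0$. It follows that $k\ge1+2(q-1)+1=2q$. For $k<2q$, the uniform distribution is thus a point of $M_k$ that is not interior. □

**Proof of (ii):** The upper bound is part of Theorem 7. Let $k=2^{n-2}+2^{n-5}=9\cdot2^{n-5}$. We show that $C_k$ is not open.

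Write cells as $(x,y,z)\in\{0,1\}\times\{0,1\}^3\times\{0,1\}^{n-4}$. Call a binary vector even or odd according to its coordinate sum, and let $u$ now be the uniform distribution on $\{0,1\}^3$. Consider the following sum of $k$ product arrays:

$$Q=\sum_{(y,z)\text{ even}}e_0\otimes e_y\otimes e_z+\sum_{z\text{ even}}e_1\otimes u\otimes e_z.\tag{6}$$

First we show that, up to order, this is the only way to write $Q$ as a sum of $k$ nonnegative product arrays. A box in the support of $Q$ that meets $x=0$ has a single value of $(y,z)$, and this value is even. A box that meets $x=1$ has a single value of $z$. The cells with $x=0$ therefore require $2^{n-2}$ terms, all of which vanish where $(y,z)$ is odd. For each even $z$, the four cells $(1,y,z)$ with $y$ odd require a further term. This accounts for all $k$ terms.

The term belonging to an even $z$ has the form $e_1\otimes v\otimes e_z$, where the product array $v$ equals $1/8$ at the four odd $y$. Its support is a box, so $v$ is positive, and $\log v$ is affine in $y$. The four odd points are affinely independent, so $v=u$. The remaining terms have disjoint supports and are now determined.

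Next, fix an even $y^\circ$ and an odd $z^\circ$, and put $T=e_1\otimes e_{y^\circ}\otimes e_{z^\circ}$. We claim that the tuple of terms in Eq. 6 has a neighborhood $\mathcal N$, among $k$-tuples of *real* product arrays, in which no tuple sums to $Q+\epsilon T$ with $\epsilon\ne0$.

Consider the slice $x=1$. A product array near $e_0\otimes e_y\otimes e_z$ has slice $\lambda_{yz}P_{yz}$, where the scalar $\lambda_{yz}$ is small and $P_{yz}$ is near $e_y\otimes e_z$. A product array near $e_1\otimes u\otimes e_z$ has slice $v(\mu_z)\otimes Z_z$, where $Z_z$ is near $e_z$, the vector $\mu_z\in\mathbb R^3$ is small, and

$$v(\mu)(y)=\prod_{j=1}^3\frac{1+(-1)^{y_j}\mu_j}{2}.$$

Let $E$ be the space of all arrays $u\otimes Z$. If the tuple sums to $Q+\epsilon T$, then

$$\sum_{(y,z)\text{ even}}\lambda_{yz}P_{yz}+\sum_{z\text{ even}}\big(v(\mu_z)-u\big)\otimes Z_z-\epsilon\,e_{y^\circ}\otimes e_{z^\circ}\equiv0\pmod E.$$

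For any $\eta>0$, if $\mathcal N$ is small enough, the left side differs by at most $\eta(\|\lambda\|+\|\mu\|)$ from

$$\Lambda(\lambda,\mu,\epsilon)=\sum_{(y,z)\text{ even}}\lambda_{yz}\,e_y\otimes e_z+\sum_{z\text{ even}}\big(v'(0)\mu_z\big)\otimes e_z-\epsilon\,e_{y^\circ}\otimes e_{z^\circ}.$$

The linear map $\Lambda$ is injective modulo $E$, as we check for each $z$ separately.

- Let $z$ be even. The vector $u$ and the three partial derivatives of $v$ at $0$ form a basis of the affine functions of $y$. No nonzero affine function vanishes at all odd $y$. These four vectors and the four $e_y$ with $y$ even are therefore independent.
- Let $z$ be odd. The vectors $u$, $e_{y^\circ}$ and the four $e_y$ with $y$ odd are independent.

Hence $\gamma(\|\lambda\|+\|\mu\|+|\epsilon|)\le\eta(\|\lambda\|+\|\mu\|)$ for a constant $\gamma>0$ that depends only on $\Lambda$. Taking $\eta<\gamma$ gives $\epsilon=0$ and proves the claim.

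Finally, we move $Q$ into $C_k$. Let $B_\tau$ act on each of the $n$ factors by the matrix $\begin{pmatrix}1-\tau&\tau\\ \tau&1-\tau\end{pmatrix}$, where $0<\tau<1/2$. Then $B_\tau Q\in C_k$, the inverse $B_\tau^{-1}$ preserves real product arrays, and $B_\tau$ tends to the identity as $\tau\to0$.

By compactness and the uniqueness of Eq. 6, any $k$ nonnegative product arrays whose sum is sufficiently near $Q$ are, after reordering, as near as we wish to the terms of Eq. 6. Suppose that $\tau$ and $|\epsilon|$ are both sufficiently small and that $B_\tau(Q+\epsilon T)\in C_k$. Applying $B_\tau^{-1}$ to its $k$ terms gives a tuple in $\mathcal N$ with sum $Q+\epsilon T$, so $\epsilon=0$. Thus $B_\tau Q$ is not interior to $C_k$. □

## 5 Discussion

Suppose that one feature has more values than every other. By Theorem 7, no naive Bayes model strictly between independence and the set of all positive distributions is then a CEF. Theorem 3 shows that this cannot be repaired by a change of coordinates, by allowing a boundary, or by taking the closure. Haughton's justification of BIC therefore does not apply to any of these models as a whole. Our results do not determine the asymptotics of the marginal likelihood at a particular distribution.

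We have not found $\kappa$ in general when the two largest features are tied and the network parameters are positive. In that case Theorem 7 gives $(1-1/k_1)L<\kappa\le L$. For binary features and a given $k\ge2$, the model equals $\Delta$ when $n\le1+\log_2k$ and is not a manifold when $n\ge2+\log_2k$. At most one value of $n$ is left undecided, and none when $k$ is a power of two. The smallest binary cases that we leave open are $n=4$ and $k=5,6,7$. We do not know whether $\kappa<L$ ever occurs.

A second open problem is to describe all the points at which these models fail to be manifolds, as Geiger et al. (1999) did for two classes and binary features.

## Appendix

We prove Lemma 1. Homology and cohomology have coefficients in $\mathbb Z_2=\mathbb Z/2\mathbb Z$, and $H_c^*$ denotes cohomology with compact supports. Besides Poincaré duality and the Gysin sequence, we use the following published results.

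*Smith's theorem* (Borel, 1960, Chapter V; Bredon, 1997, Section V.16). Each connected component $Z$ of the fixed set of a continuous involution of a $d$-dimensional topological manifold is a cohomology manifold over $\mathbb Z_2$, of some dimension $r\le d$. For semialgebraic $Z$ this implies that, at every $p\in Z$, the group $H^j(Z,Z\setminus\{p\})$ is $\mathbb Z_2$ for $j=r$ and zero otherwise.

*Triangulation and conic structure* (Bochnak, Coste and Roy, 1998, Sections 9.2 and 9.3). A bounded semialgebraic set is semialgebraically homeomorphic to a union of open simplices of a finite complex. If $Z$ is a locally compact semialgebraic set and $B$ is a sufficiently small open ball centered at $p\in Z$, then $Z\cap B$ is homeomorphic to an open cone with vertex $p$ over a compact polyhedron, possibly empty. In particular, $H_c^j(Z\cap B)\cong H^j(Z,Z\setminus\{p\})$.

**Proof of Lemma 1:** Suppose first that $M$ is a $d$-dimensional manifold without boundary. Let $r$ be the dimension, given by Smith's theorem, of the component of $M^\sigma$ that contains $p_0$ and $p_1$. This component is open in $M^\sigma$, because a semialgebraic set has finitely many components.

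For $i=0,1$, let $U_i$ be the intersection of $M$ with a sufficiently small open ball centered at $p_i$, with $U_0\subseteq O$. Put $X_i=U_i\setminus M^\sigma$. The set $X_i$ is a $d$-dimensional manifold on which $\sigma$ acts freely, and $X_1\ne\emptyset$ by (b).

The compactly supported cohomology of $U_i$ is a single copy of $\mathbb Z_2$, in degree $d$. That of $U_i^\sigma$ is a single copy of $\mathbb Z_2$, in degree $r$. Consider the exact sequence

$$\cdots\to H_c^{j-1}(U_i^\sigma)\to H_c^j(X_i)\to H_c^j(U_i)\to H_c^j(U_i^\sigma)\to H_c^{j+1}(X_i)\to\cdots.$$

If $r=d$, it contains $0\to H_c^d(X_1)\to\mathbb Z_2\to\mathbb Z_2\to0$. Poincaré duality would then give $H_0(X_1)\cong H_c^d(X_1)=0$, which is false. So $r<d$. All the restriction maps in the sequence now vanish, and

$$H_c^j(X_i)\cong H_c^{j-1}(U_i^\sigma)\oplus H_c^j(U_i).$$

By Poincaré duality, both $X_0$ and $X_1$ have the homology, and hence the cohomology groups, of $S^\ell$, where $\ell=d-r-1$.

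Let $X$ be either of these spaces, and let $\omega\in H^1(X/\sigma)$ be the class of the double cover $X\to X/\sigma$. We claim that

$$\omega^\ell\ne0\quad\text{and}\quad\omega^{\ell+1}=0.\tag{7}$$

The Gysin sequence contains the exact pieces

$$H^j(X)\xrightarrow{\ \text{transfer}\ }H^j(X/\sigma)\xrightarrow{\ \cdot\,\omega\ }H^{j+1}(X/\sigma).$$

For $j>\ell$ we have $H^j(X)=0$, so multiplication by $\omega$ is injective. The cohomology of the manifold $X/\sigma$ vanishes above degree $d$, and therefore it vanishes above degree $\ell$. This gives $\omega^{\ell+1}=0$. Multiplication by $\omega$ is likewise injective for $0<j<\ell$. It is also injective for $j=0<\ell$, because $X$ is then connected and the transfer in degree zero is multiplication by 2. Thus $\omega^\ell\ne0$, which proves Eq. 7.

Let $\zeta$ be the class of the antipodal double cover of a real projective space. By (a), the map $\varphi/\|\varphi\|$ induces a map $X_0/\sigma\to\mathbb{RP}^{k-1}$ that pulls $\zeta$ back to $\omega$. Since $\zeta^k=0$ on $\mathbb{RP}^{k-1}$, Eq. 7 gives $\ell\le k-1$. By (b), there is a map $\mathbb{RP}^k\to X_1/\sigma$ that pulls $\omega$ back to $\zeta$. Since $\zeta^k\ne0$ on $\mathbb{RP}^k$, Eq. 7 gives $\ell\ge k$. This is a contradiction.

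Now suppose that $M$ is a manifold with nonempty boundary $\partial M$. The boundary is closed in $M$ and invariant under $\sigma$. In a triangulation of $M$, any two points of one open simplex have neighborhoods that are homeomorphic as pointed spaces. Hence $\partial M$ is a union of open simplices and is semialgebraic.

The function $h(p)=\operatorname{dist}(p,\partial M)$ is continuous, semialgebraic and invariant under $\sigma$, and its zero set in $M$ is $\partial M$. The bounded semialgebraic set

$$\widehat M=\{(p,\tau):p\in M,\ |\tau|=h(p)\}$$

consists of two copies of $M$ glued along $\partial M$, so it is a manifold without boundary. It is preserved by the involution $(p,\tau)\mapsto(\sigma p,\tau)$. The equivariant embedding $p\mapsto(p,h(p))$ sends $p_0$ and $p_1$ into one component of the fixed set, and it carries condition (b) over to $\widehat M$. Composing $\varphi$ with the projection $(p,\tau)\mapsto p$ gives condition (a). This contradicts the case already proved. □
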